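# Weak Identification in CP Tensor Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** CP tensor factor models identify individual factors without the choice of a rotation. This property weakens as loading vectors approach collinearity, a case that existing inferential theory excludes. We determine what can be learned about individual factors and loadings at every configuration of the loading vectors, provided that the vectorized panel has a fixed number of sufficiently strong factors. The answer is an explicit *near-identified set*. We construct a confidence set that is uniformly valid with no identification condition and is no larger than the near-identified set. Conversely, no valid procedure can exclude a point of that set. The two bounds differ only by constants in the noise tolerance, and they yield a necessary and sufficient condition for identification in high dimensions. In the leading example, two factors can be separated even when the angle between their loading vectors is far below the estimation error of either vector.

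## 1 Introduction

A classical factor model determines the space spanned by its factors, but not the factors themselves (Bai, 2003). When each observation is a matrix or a tensor, a Canonical Polyadic (CP) structure can remove this ambiguity, since a mixture of rank-one loadings is usually not of rank one. Estimated factors can then be given economic names.

This argument is algebraic, and it can be fragile in a sample. If two factors of a matrix time series share a row loading, they can be mixed freely. If their row loadings are only close, the model is identified, but the data may be unable to separate them. Chen, Han and Yu (2024, Remark 2.1) point out this danger. It raises two questions. How close is too close? And how should inference proceed when we do not know which case we face?

Existing theory for CP factor models works away from this boundary. Han et al. (2024) and Chen, Han and Yu (2024) take the loading vectors to be nearly orthogonal, and the latter derive limiting distributions. Chang et al. (2023) and Chang et al. (2026b) require loading matrices of full column rank, and the second paper provides feasible inference. Chang et al. (2026a) allow rank deficiency under an algebraic identification condition. Closest to our work, Ye and Yau (2026) characterize the identifiable matrix CP models and their boundary, and prove consistency and rates for a quasi-likelihood estimator. They assume that the loadings stay in a compact identifiable set, with nonzero singular values bounded away from zero. Deterministic stability results include Bhaskara, Charikar and Vijayaraghavan (2014) and Breiding and Vannieuwenhoven (2018). To our knowledge, neither uniformly valid inference nor the statistical identification boundary is available.

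In this paper we place no incoherence, rank, eigengap or uniqueness condition on the mode-wise loading matrices. The factors may be correlated and may have strengths of different orders. There are four contributions.

First, we construct a confidence set for the loadings that is uniformly valid under strong, weak and failed identification. It allows unknown cross-sectional error covariance and has no tuning parameter other than its level and the sample split.

Second, we show that its size is optimal at every configuration of loadings, up to constants in the noise tolerance. The same explicit set appears in the upper and the lower bound.

Third, we obtain a necessary and sufficient condition for individual factors to be identified as the dimensions grow. It is a statistical counterpart of the uniqueness conditions that begin with Kruskal (1977).

Finally, we evaluate the condition in closed form in the main cases. Take two strong factors in a $d_1\times d_2$ matrix series of length $T$, with well separated column loadings and with row loadings at angle $\varphi$. The factors are identified if and only if
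$$\varphi\gg d_1^{-1/4}(d_2T)^{-1/2}.$$
The usual estimation error of a row loading is $(d_2T)^{-1/2}$, which exceeds this threshold by the factor $d_1^{1/4}$.

Several tools come from the literature on weak instruments. We invert a test as in Anderson and Rubin (1949), with instruments from a separate subsample as in Dufour and Jasiak (2001). Our threshold parallels the many-instrument threshold of Chao and Swanson (2005) and Mikusheva and Sun (2022). Cox (2022) studies weak identification in low-dimensional vector factor models. Our factor proxies are diversified projections (Fan and Liao, 2022), and optimality at a given parameter is measured against its hardest alternative, as in Cai and Low (2015).

Section 2 describes the model and the near-identified set. Section 3 gives the procedures, Section 4 the theory and Section 5 examples. Section 6 concludes. All proofs are in the Appendix.

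### 1.1 Notations and preliminaries

We identify a tensor with its vectorization, and write $\otimes$ also for the product of linear maps, so that $(\otimes_kL_k)(\otimes_kx_k)=\otimes_kL_kx_k$. For a tuple $x=(x_1,\dots,x_K)$, put $x^\otimes=x_1\otimes\cdots\otimes x_K$. Let $d=\prod_kd_k$ and $d_{\max}=\max_kd_k$. A $d\times r$ matrix is also viewed as a $d_1\times\cdots\times d_K\times r$ tensor, with mode-$k$ product $\times_k$ and unfolding $\mathrm{mat}_k$.

The Euclidean and spectral norms are $\|\cdot\|$, the $r$th singular value is $\sigma_r(\cdot)$, and $e_1,\dots,e_r$ are the coordinate vectors of $\mathbb R^r$. TV and KL denote total variation distance and Kullback–Leibler divergence.

## 2 Model

We observe tensors $y_t\in\mathbb R^{d_1\times\cdots\times d_K}$ satisfying
$$y_t=\sum_{i=1}^rw_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\varepsilon_t,\qquad t\le T,\tag{1}$$
where $w_i>0$ and $\|a_{ik}\|=1$. The integers $K\ge2$ and $r\ge2$ are fixed and known. Write $a_i=\otimes_ka_{ik}$, $A=(a_1,\dots,a_r)$, $A_k=(a_{1k},\dots,a_{rk})$, $W=\mathrm{diag}(w_i)$ and $F_t=(f_{1t},\dots,f_{rt})^\top$. To measure the signal in standard-error units, set
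$$\Gamma=\sqrt T\,AW,\qquad M_k=\sqrt T\,A_kW,\qquad g_t=F_t/\sqrt T .$$
Then $y_t=\Gamma g_t+\varepsilon_t$.

There are two targets. The first is a finite collection of linear forms of the loadings. The researcher chooses matrices $U_k\in\mathbb R^{d_k\times q_k}$ with orthonormal columns, where $0\le q_k\le q$ and $q$ is fixed. For a tuple $x$ of unit vectors, let
$$\tau(x)=(U_1^\top x_1,\dots,U_K^\top x_K),\qquad \tau_i=\tau(a_{i1},\dots,a_{iK}).$$
A single column $u$ gives the linear form $u^\top a_{ik}$ studied by Chen, Han and Yu (2024).

The second target is the collection $F$ of factor paths $\mathbf f_i=(f_{i1},\dots,f_{iT})^\top$. We use the pseudometric
$$\ell(F,F')=\min_{\pi}\max_i\sin\angle(\mathbf f_{\pi(i)},\mathbf f_i'),$$
where $\pi$ ranges over permutations. It ignores scale, sign and order, but not rotation.

Without noise, and with linearly independent factors, (1) is identified exactly when $\Gamma c$ has rank at most one only for $c$ on a coordinate axis (Jiang and Sidiropoulos, 2004). With noise, it is not enough to replace "rank one" by "nearly rank one". A small departure from rank one is harder to detect when it points in an unknown direction of a large space.

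To account for this, take the singular value decomposition
$$(I-U_kU_k^\top)M_k=\sum_j\sigma_{kj}\,p_{kj}\upsilon_{kj}^\top,\qquad \sigma_{kj}>0,$$
and define
$$s_{kj}=\min\Big\{1,\frac{\sigma_{kj}}{\sqrt{d_k}}\Big\},\qquad S_k=U_kU_k^\top+\sum_js_{kj}\,p_{kj}p_{kj}^\top,\qquad S=\otimes_kS_k.\tag{2}$$
Informally, an estimate of $\sigma_{kj}p_{kj}$ has an error of length $\sqrt{d_k}$, so its cosine with $p_{kj}$ is of order $s_{kj}$.

For $b>0$, the **near-identified set** is
$$\mathcal I(b)=\big\{(c,\rho,x):\ \|c\|=\|x_1\|=\dots=\|x_K\|=1,\ \rho>0,\ \|S\Gamma c-\rho\,x^\otimes\|\le b\big\}.\tag{3}$$
An element describes a mixture $c\in\mathbb R^r$ of the true components that resembles a single component with strength $\rho$ and loadings $x$. The remaining rotational ambiguity is
$$\omega(b)=\sup_{(c,\rho,x)\in\mathcal I(b)}\ \min_i\ \sin\angle(c,e_i).$$

**Remark 2.1.** Loading vectors may repeat in (1). A Tucker model with a nondegenerate $r_1\times\cdots\times r_K$ core is therefore a special case, with $r=\prod_kr_k$. Our theory covers Tucker models, identified CP models and the sequences between them.

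## 3 Estimation

Projecting each mode onto a subspace preserves CP structure, however poorly the subspace is chosen. We therefore learn subspaces from one part of the sample and test for rank one on another. Assume for simplicity that $3$ divides $T$, and split the sample into equal blocks $\mathcal T_1,\mathcal T_2,\mathcal T_3$. Let $\hat Q_j$ contain the top $r$ eigenvectors of $\sum_{t\in\mathcal T_j}y_ty_t^\top$.

**Algorithm 1 (Identification-robust confidence set).**

1. *Pilot.* Set $z_t=\hat Q_1^\top y_t$. Let $R_k$ contain the top $\min(r,d_k)$ left singular vectors of $\mathrm{mat}_k(\hat Q_1)$. For $j=2,3$, compute
$$\hat\Lambda_j=\Big(\sum_{t\in\mathcal T_j}y_tz_t^\top\Big)\Big(\sum_{t\in\mathcal T_j}z_tz_t^\top\Big)^{-1}.$$

2. *Instruments.* Let $V_k$ be an orthonormal basis for the span of the columns of $U_k$ and of $\mathrm{mat}_k(\hat\Lambda_2\times_{l\ne k}R_l^\top)$. Put $V=\otimes_kV_k$. It has $m\le(q+r^K)^K$ columns.

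3. *Regression.* Let $\hat\Pi=V^\top\hat\Lambda_3$ and $G=\sum_{t\in\mathcal T_3}z_tz_t^\top$. Let $\hat\Omega$ be the average outer product of the residuals $V^\top y_t-\hat\Pi z_t$ over $\mathcal T_3$. Form the ellipsoid
$$\mathcal E=\big\{\hat\Pi+\hat\Omega^{1/2}\,\Xi\,G^{-1/2}:\ \|\Xi\|_F^2\le\chi^2_{mr,1-\alpha}\big\}.$$

4. *Inversion.* Let $\hat{\mathcal I}$ consist of the pairs $(v,x)$, with $v\in\mathbb R^r$ and each $x_k$ a unit vector in the span of $V_k$, such that $\Pi'v=V^\top x^\otimes$ for some $\Pi'\in\mathcal E$. With $\mathrm{se}(v)=(v^\top G^{-1}v)^{1/2}$, output
$$\hat{\mathcal C}=\bigcup_{(v,x)\in\hat{\mathcal I}}\{\tau:\|\tau-\tau(x)\|\le\mathrm{se}(v)\}.$$

Step 2 does not truncate to $r$ dimensions, because a weak direction need not be among the leading ones. Step 4 takes place in a dimension that does not grow with $d$ or $T$. The vector $v$ labels the combination of principal components under consideration.

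**Algorithm 2 (Factors).**

1. Rescale each $v$ that occurs in $\hat{\mathcal I}$ to have $\mathrm{se}(v)=1$. Choose $r$ of these vectors as the columns of a matrix $\hat B$, so that $|\det(G^{-1/2}\hat B)|$ is at least half its supremum.

2. Put $z_t^*=(\hat Q_2^\top\hat\Lambda_3)^{-1}\hat Q_2^\top y_t$ for $t\in\mathcal T_1$ and $z_t^*=z_t$ otherwise. Output $\hat F_t=\hat B^{-1}z_t^*$.

If a required inverse does not exist, the output is arbitrary.

## 4 Theory

Fix $\kappa\ge3$. The dimensions and a signal level $\lambda$ depend on $T$. With $\beta=\sqrt{\lambda T}$, we require
$$T\to\infty,\qquad \max\{T,\sqrt d,d_{\max}\}=o(\beta).\tag{4}$$

**Assumption 4.1.** We have $\varepsilon_t=H\xi_t$ with $\|H\|^2\le\kappa$. All entries of $\xi_1,\dots,\xi_T$ are independent, with mean zero, variance one and fourth moment at most $\kappa$.

**Assumption 4.2.** The factors are nonrandom, $T^{-1}\sum_t\|F_t\|^4\le\kappa$, and $T^{-1}\sum_{t\in\mathcal T_j}F_tF_t^\top\succeq\kappa^{-1}I$ for each block.

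**Assumption 4.3.** We have $\sigma_r(AW)^2\ge\lambda/\kappa$.

Let $\mathcal P(\kappa)$ be the set of parameters $\theta$ (loadings, weights, factors and error law) that satisfy these assumptions. Call $\theta$ *Gaussian* if $\varepsilon_t\sim N(0,I_d)$. The constants $C$, and those implicit in $\asymp$, depend only on $(\kappa,r,K,q)$.

Stationary ergodic factors with finite fourth moments and a nonsingular second moment matrix satisfy Assumption 4.2 with probability tending to one. If they are independent of the errors, the results apply conditionally on them. Assumption 4.3 says that the vectorized panel has $r$ factors. It does not restrict the rank of any one $A_k$ and imposes no upper bound on the weights. For strong factors, $\lambda\asymp d$, and (4) becomes $T=o(d)$ and $d_{\max}^2=o(dT)$.

Let $D=\hat Q_1^\top\Gamma$ be the usual unobserved rotation matrix of principal components.

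**Theorem 4.1 (Uniform validity).** *Uniformly over $\mathcal P(\kappa)$, the following holds with probability at least $1-\alpha-o(1)$. For every $i$ there is $(v,x)\in\hat{\mathcal I}$ with $v\propto De_i$ and $\|\tau(x)-\tau_i\|\le\mathrm{se}(v)$. In particular, $\hat{\mathcal C}$ contains $\tau_1,\dots,\tau_r$.*

**Theorem 4.2 (Size).** *For every $\kappa$, $\alpha$ and $\delta>0$ there is $b<\infty$ such that the following hold for all large $T$ and all $\theta\in\mathcal P(\kappa)$.*

*(i) With probability at least $1-\delta$, for every $(v,x)\in\hat{\mathcal I}$ there is $(c,\rho,x')\in\mathcal I(b)$ with*
$$v\propto Dc,\qquad \|\tau(x)-\tau(x')\|+\mathrm{se}(v)\le b/\rho .$$
*Thus every point of $\hat{\mathcal C}$ is within $b/\rho$ of $\tau(x')$ for some $(c,\rho,x')\in\mathcal I(b)$.*

*(ii) With probability at least $1-\alpha-\delta$,*
$$\ell(\hat F,F)\le C\,\omega(b)+b\,\lambda^{-1/2}.$$

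Here $1/\rho$ is the parametric rate for a component of strength $\rho$. The term $\lambda^{-1/2}$ is the order of the least-squares factor error when the loadings are known.

For the converse, a *rotation* of $\theta$ replaces each $A_k$ by $O_kA_k$, where $O_k$ is orthogonal and $O_kU_k=U_k$. This leaves $F$, the $\tau_i$, $\omega$ and membership in $\mathcal P(\kappa)$ unchanged. Let $\bar P_\theta$ be the law of the data averaged over independent Haar-distributed $O_k$ of this kind.

A bound under $\bar P_\theta$ holds at some rotation of $\theta$. For Gaussian $\theta$ it holds at $\theta$ itself if the procedure is invariant under these changes of basis. The averaging expresses the absence of prior information, such as sparsity, about the directions of the loadings.

**Theorem 4.3 (Lower bound at every configuration).** *There are $\kappa'$ and, for each $b>0$, a number $\epsilon(b)<1$ with $\epsilon(b)\le Cb$, such that the following holds for all large $T$. For every Gaussian $\theta\in\mathcal P(\kappa)$ and every $(c,\rho,x)\in\mathcal I(b)$, there are a Gaussian $\theta'\in\mathcal P(\kappa')$ and an index $i$ with*
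$$\mathrm{TV}(\bar P_\theta,\bar P_{\theta'})\le\epsilon(b),\qquad \|\tau_i'-\tau(x)\|\le\frac{C(1+b)d_{\max}}{\rho^2},\qquad \ell(F,F')\ge\frac1C\min_j\sin\angle(c,e_j).\tag{5}$$
*Consequently:*

*(i) If a random set $\tilde{\mathcal C}$ covers each $\tau_i$ with probability at least $1-\alpha$ throughout $\mathcal P(\kappa')$, then*
$$\bar P_\theta\big\{\mathrm{dist}(\tau(x),\tilde{\mathcal C})\le C(1+b)d_{\max}/\rho^2\big\}\ge1-\alpha-\epsilon(b).$$

*(ii) For a suitable $\theta'$, every factor estimator has loss at least $\omega(b)/C$ with probability at least $(1-\epsilon(b))/2$, at some rotation of $\theta$ or $\theta'$.*

The distance in (i) is $o(1/\rho)$ by (4). So every valid confidence set must reach each point of $\tau(\mathcal I(b))$ for small $b$, while ours is confined to a parametric neighborhood of $\tau(\mathcal I(b))$ for large $b$. This gives a quantitative form of the impossibility principle of Dufour (1997).

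Call a sequence of Gaussian parameters *asymptotically identified* if, for all $\kappa'$ and $\delta>0$,
$$\inf\big\{\mathrm{TV}(\bar P_\theta,\bar P_{\theta'}):\ \theta'\in\mathcal P(\kappa'),\ \ell(F,F')\ge\delta\big\}\to1 .$$
That is, the data can rule out every model with materially different factors.

**Theorem 4.4 (Identification).** *A sequence of Gaussian parameters in $\mathcal P(\kappa)$ is asymptotically identified if and only if $\omega(b)\to0$ for every fixed $b$.*

To evaluate this condition, let $\tilde\varphi_{ijk}=\sin\angle(S_ka_{ik},S_ka_{jk})$ and define the concentration parameter
$$\mu=\min_{i\ne j}\Big\{\sqrt T\,\min(w_i,w_j)\,\max_{k\ne l}\tilde\varphi_{ijk}\tilde\varphi_{ijl}\Big\}.$$

**Theorem 4.5 (Closed form).** *Fix $b>0$. The following hold for all large $T$ and all $\theta\in\mathcal P(\kappa)$.*

*(i) We have $\omega(b)\ge C^{-1}\min(1,b/\mu)$.*

*(ii) If $r=2$, or if $\sigma_r(A_k)\ge1/\kappa$ for at least one $k$, then $\omega(b)\asymp\min(1,b/\mu)$.*

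*(iii) If $r=2$ and $q_k=0$, then with $\varphi_k=\sin\angle(a_{1k},a_{2k})$ and $w=\min(w_1,w_2)$,*
$$\tilde\varphi_{12k}\asymp\varphi_k\min\big\{1,\ w\varphi_k\sqrt{T/d_k}\big\}.$$

**Remark 4.1.** Condition (4) includes $T=o(\lambda)$. Under arbitrary error covariance, inference at rate $(\lambda T)^{-1/2}$ is impossible once $T/\lambda\to\infty$, even for orthogonal loadings. Take i.i.d. standard Gaussian factors, white Gaussian errors and $w_1^2=\lambda$. Turn $a_{11}$ through an angle with sine $1/(2\lambda)$, and replace the error covariance by $I+\lambda(a_1a_1^\top-a_1'a_1'^\top)$. Its eigenvalues lie in $[1/2,3/2]$, and the law of the data is unchanged.

This is the $1/\lambda$ term that Chen, Han and Yu (2024) describe as irreducible. The example also shows that the wider range $T=o(d_k\lambda)$ in their Theorem 4.4(i) requires a further restriction on the error covariance or on $u$.

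## 5 Examples

The following configurations illustrate the theory analytically. Condition (4) is assumed throughout.

**I. One collinear mode.** Let $K=r=2$, $w_1^2\asymp w_2^2\asymp\lambda$, $q_1=0$ and $\varphi_2\asymp1$. Write $\varphi=\varphi_1$. By Theorem 4.5,
$$\omega(1)\asymp\min\Big\{1,\ \frac1{\sqrt{\lambda T}\,\varphi}+\frac{\sqrt{d_1}}{\lambda T\varphi^2}\Big\}.$$
The factors are asymptotically identified if and only if $\lambda T\varphi^2/\sqrt{d_1}\to\infty$. With $\lambda\asymp d_1d_2$, this is the threshold in the Introduction. The second term dominates when $\varphi$ is below the loading error $\sqrt{d_1/(\lambda T)}$.

**II. An additional mode.** Add a third mode with $\varphi_3\asymp1$ to Configuration I. Then $\mu\asymp\sqrt{\lambda T}$ for every $\varphi_1$, including $\varphi_1=0$. The rotation is determined at the parametric rate, although procedures that invert $A_1^\top A_1$ are not defined at the true loadings when $\varphi_1=0$.

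**III. Failure without pairwise collinearity.** Let $K=2$ and $r=3$, with $a_{i1}=a_{i2}$ three fixed, pairwise nonparallel vectors in a plane and $w_i^2=\lambda$. Then $\mu\asymp\sqrt{\lambda T}$. However, the $a_i$ span all symmetric matrices on that plane, so $\omega(b)\asymp1$. The set (3) therefore cannot be replaced by pairwise angles in general.

**IV. Uniqueness without regularity.** Let $w_i^2\asymp\lambda$ for all $i$. Suppose that $Ac'$ is tangent to the rank-one tensors at $a_i$, for a unit vector $c'\perp e_i$. Then $a_i+tAc'$ is within $Ct^2$ of rank one for small $t$. Since $S$ is a contraction that preserves product tensors, $\omega(1)\ge(\lambda T)^{-1/4}/C$. For $K=2$, this tangency is the Jacobian degeneracy that characterizes the identifiable boundary points of Ye and Yau (2026). Theorem 4.3 shows that no estimator can avoid the slower rate near those points.

## 6 Conclusion

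The near-identified set describes which individual CP components can be distinguished in high dimensions. A split-sample confidence set attains this limit without knowing the strength of identification, and no valid procedure improves on it beyond constants in the tolerance.

The results concern a fixed, known number of factors and serially independent errors. The projection step is conservative, and we have not studied sharp constants or finite-sample performance.

## Appendix A: Proofs of Main Theorems

All $o$, $O_P$ and $o_P$ statements are uniform over $\mathcal P(\kappa)$. Put $P_k=V_kV_k^\top$ and $P=\otimes_kP_k$. We use three elementary facts.

First, $0\preceq S_k\preceq I$ and $U_k^\top S_k=U_k^\top$. Since $s_{kj}<1$ only when $\sigma_{kj}^2<d_k$,
$$0\preceq M_k^\top\Delta M_k\preceq d_kI\quad\text{for }\Delta\in\{I-S_k^2,\ (I-S_k)^2,\ S_k(I-S_k)\}.\tag{A.1}$$

Second, if all $L_k$ and $L_k'$ have norm at most $R$, telescoping each column of $\Gamma$ gives
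$$\|(\otimes_kL_k-\otimes_kL_k')\Gamma\|\le\sqrt r\,R^{K-1}\sum_k\|(L_k-L_k')M_k\|.\tag{A.2}$$

Third, if $\|c\|=1$ and $\|n_l\|\le1$, then
$$(\Gamma c)\times_{l\ne k}n_l^\top=M_k\gamma,\qquad\gamma_i=c_i\prod_{l\ne k}n_l^\top a_{il},\qquad\|\gamma\|\le1.\tag{A.3}$$

It follows that $\|(I-S)\Gamma\|\le C\sqrt{d_{\max}}$. Also $\sqrt Tw_i\ge\sigma_r(\Gamma)\ge\beta/C$. Hence $S_ka_{ik}=a_{ik}+o(1)$, and for fixed $b$ and large $T$, every element of $\mathcal I(b)$ has $\rho\ge\beta/C$.

**Lemma A.1.** *Let $P_\Gamma$ be the orthogonal projection onto the span of $\Gamma$. Then $\|\hat Q_j\hat Q_j^\top-P_\Gamma\|=o_P(1)$ and $\|(I-R_kR_k^\top)a_{ik}\|=o_P(1)$.*

*Proof.* Let $E$ be the $d\times(T/3)$ error matrix of a block. The entries of $E^\top E-\mathrm{tr}(HH^\top)I$ have mean zero and variance at most $C\|HH^\top\|_F^2\le Cd$. Thus $\|E\|^2=O_P(d+T\sqrt d)=o_P(\beta^2)$.

The signal matrix of the block has rank $r$ and $r$th singular value at least $\beta/\kappa$. Wedin's inequality bounds the distance between the two rank-$r$ projections by $2\kappa\|E\|/\beta$, which proves the first claim.

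Next, $\mathrm{mat}_k(\hat Q_1)$ is within $o_P(1)$ of $\mathrm{mat}_k(P_\Gamma\hat Q_1)$, whose rank is at most $\min(r,d_k)$. By the Eckart–Young theorem, $\hat Q_1\times_k(I-R_kR_k^\top)=o_P(1)$. Since $a_i=\hat Q_1\hat Q_1^\top a_i+o_P(1)$, the second claim follows. ∎

From now on we work on the event that $\|\hat Q_1\hat Q_1^\top-P_\Gamma\|\le1/2$ and $\|R_k^\top a_{ik}\|\ge1/2$ for all $i,k$. It depends only on block 1 and has probability tending to one. On it, $\|Dc\|\ge\|\Gamma c\|/2$ for all $c$. Hence $\|D^{-1}\|\le C/\beta$, and $\Lambda=\Gamma D^{-1}$ has norm at most 2. Define
$$\eta_t=D^{-1}\hat Q_1^\top\varepsilon_t,\qquad\tilde z_t=D^{-1}z_t=g_t+\eta_t,\qquad u_t=(I-\Lambda\hat Q_1^\top)\varepsilon_t .$$
Then $y_t=\Lambda z_t+u_t$. Let $\tilde G_j=\sum_{\mathcal T_j}\tilde z_t\tilde z_t^\top$ and $G_j^0=\sum_{\mathcal T_j}g_tg_t^\top$. The eigenvalues of $G_j^0$ lie in $[1/C,C]$. Let $\Phi_k$ be the matrix with columns $p_{kj}$.

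**Lemma A.2.** *(a) For $j=2,3$, $\tilde G_j=G_j^0+o_P(1)$. For any matrix $L$ determined by the blocks before $\mathcal T_j$,*
$$\|L(\hat\Lambda_jD-\Gamma)\|_F=O_P(\|L\|_F).$$

*(b) There is a matrix $\hat M_k=M_k+N_k$, with columns in the span of $V_k$, such that $\|N_k\|=O_P(\sqrt{d_k})$ and $\|\Phi_k^\top N_k\|=O_P(1)$. In particular, $\|(I-P_k)M_k\|\le\|N_k\|$.*

*Proof.* (a) Condition on the earlier blocks. Then $\mathbb E\|\eta_t\|^4\le C/\beta^4$, so $\sum_{\mathcal T_j}\|\eta_t\|^2=O_P(T/\beta^2)$. This gives the first claim. For a fixed unit vector $h$, independence and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_{\mathcal T_j}(h^\top\xi_t)g_t\Big\|^2\le C,\qquad\mathbb E\Big\|\sum_{\mathcal T_j}(h^\top\xi_t)\eta_t\Big\|^2\le\frac{CT^2}{\beta^2}=o(1).\tag{A.4}$$
Now $\hat\Lambda_jD-\Gamma=(\sum_{\mathcal T_j}u_t\tilde z_t^\top)\tilde G_j^{-1}$. Apply (A.4) to each row of $L(I-\Lambda\hat Q_1^\top)H$.

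(b) Let the $i$th column of $\hat M_k$ be the contraction of $\hat\Lambda_2De_i$, along the modes $l\ne k$, with the vectors $R_lR_l^\top a_{il}/\|R_l^\top a_{il}\|^2$. This column lies in the span of $V_k$. The contracting vectors depend only on block 1, have norm at most 2, and have inner product one with $a_{il}$. The same contraction of $\Gamma e_i$ is therefore $M_ke_i$.

The contraction map has Frobenius norm at most $C\sqrt{d_k}$, and at most $C$ after composition with $\Phi_k^\top$. Apply (a). ∎

### Proof of Theorem 4.1

Condition on blocks 1 and 2, and put $\Pi=V^\top\Lambda$. Factor $V^\top(I-\Lambda\hat Q_1^\top)H=\Omega_0O$, where $O$ has $m'\le m$ orthonormal rows and $\|\Omega_0\|\le C$. For $t\in\mathcal T_3$, the vectors $\zeta_t=O\xi_t$ are independent, with identity covariance and bounded fourth moments. With $Z=\sum_{\mathcal T_3}\zeta_tz_t^\top G^{-1/2}$,
$$\hat\Pi-\Pi=\Omega_0ZG^{-1/2}.$$
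By Lemma A.2(a) and (A.4),
$$\|Z\|_F=\Big\|\sum_{\mathcal T_3}\zeta_t\tilde z_t^\top\tilde G_3^{-1/2}\Big\|_F=\Big\|\sum_{\mathcal T_3}\zeta_tg_t^\top(G_3^0)^{-1/2}\Big\|_F+o_P(1).$$
The last sum has identity covariance, and $\sum_t\|g_t\|^4\le\kappa/T$. By Lyapunov's theorem, $\|Z\|_F^2$ is asymptotically $\chi^2_{m'r}$.

Moreover, $\hat\Omega=\Omega_0\Psi\Omega_0^\top$ with
$$\Psi=\frac3T\Big(\sum_{\mathcal T_3}\zeta_t\zeta_t^\top-ZZ^\top\Big)=I+o_P(1).$$
The polar decomposition gives $\Omega_0\Psi^{1/2}=\hat\Omega^{1/2}O'$ with $\|O'\|\le1$. Hence $\Pi=\hat\Pi+\hat\Omega^{1/2}\Xi G^{-1/2}$ for $\Xi=-O'\Psi^{-1/2}Z$, and $\|\Xi\|_F\le\|Z\|_F+o_P(1)$. So $\Pi\in\mathcal E$ with probability at least $1-\alpha-o(1)$, whether or not $\hat\Omega$ is singular.

On this event, put $\rho_i=\sqrt Tw_i$ and
$$x_k=\frac{P_ka_{ik}}{\|P_ka_{ik}\|},\qquad v=\frac{De_i}{\rho_i\prod_k\|P_ka_{ik}\|}.$$
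Then $\Pi v=V^\top x^\otimes$, so $(v,x)\in\hat{\mathcal I}$. By Lemma A.2(b) and (4),
$$1-\|P_ka_{ik}\|^2\le\|N_k\|^2/\rho_i^2=o_P(1/\rho_i).$$
Since $U_k^\top P_k=U_k^\top$, we get $\|\tau(x)-\tau_i\|=o_P(1/\rho_i)$. Finally, $\mathrm{se}(v)=\|\tilde G_3^{-1/2}D^{-1}v\|\ge1/(C\rho_i)$ with probability tending to one. ∎

The next lemma is the key to the upper bound. It shows that the estimated subspace retains all of the shrunken signal, including directions that cannot be estimated consistently.

**Lemma A.3.** *Suppose that $b_0\ge1$, $\|N_k\|\le b_0\sqrt{d_k}$ and $\|\Phi_k^\top N_k\|\le b_0$. Then there is a matrix $L_k$ with*
$$L_kP_k=L_k,\qquad U_k^\top L_k=U_k^\top,\qquad\|L_k\|\le7b_0,\qquad\|(L_k-S_k)M_k\|\le16b_0^2 .$$

*Proof.* Retain the indices $j$ with $\sigma_{kj}\ge2b_0$, and put $\nu=2b_0\sqrt{d_k}$. Over the retained indices, let $\Phi$ and $\Upsilon$ have columns $p_{kj}$ and $\upsilon_{kj}$, and let
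$$\Sigma=\mathrm{diag}(\sigma_{kj}),\qquad\mathsf S=\mathrm{diag}(s_{kj}),\qquad\mathsf T=\mathrm{diag}\big(\min\{1,\sigma_{kj}/\nu\}\big).$$
Then $\|\Sigma^{-1}\mathsf T\|\le1/\nu$, $\|\mathsf T^{-1}\|\le\sqrt{d_k}$ and $\|\mathsf S\mathsf T^{-1}\|\le2b_0$. Define
$$X=(I-U_kU_k^\top)\hat M_k\Upsilon\Sigma^{-1}\mathsf T=\Phi\mathsf T+(I-U_kU_k^\top)N_k\Upsilon\Sigma^{-1}\mathsf T .$$
Its columns lie in the span of $V_k$ and are orthogonal to $U_k$, and $\|X\|\le3/2$. Also $X^\top\Phi=(I+\Delta)\mathsf T$, where
$$\Delta=\mathsf T\Sigma^{-1}\Upsilon^\top N_k^\top\Phi\,\mathsf T^{-1},\qquad\|\Delta\|\le b_0\sqrt{d_k}/\nu=1/2 .$$
Set
$$L_k=U_kU_k^\top+\Phi\,\mathsf S\mathsf T^{-1}(I+\Delta)^{-1}X^\top .$$
The first three properties follow at once. Since $L_kU_k=U_k$ and $L_k\Phi=\Phi\mathsf S$, the maps $L_k$ and $S_k$ agree on the span of $(U_k,\Phi)$. The part of $M_k$ outside this span has norm at most $2b_0$, and $\|L_k-S_k\|\le8b_0$. ∎

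### Proof of Theorem 4.2

**Part (i).** We have $\|G^{-1/2}D\|^2=\|\tilde G_3^{-1}\|$ and $\|\hat\Omega\|=O_P(1)$. By Lemma A.2 we can therefore choose $b_0$ so that, with probability at least $1-\delta$ for large $T$, the following all hold:

- the hypotheses of Lemma A.3 are satisfied for every $k$;
- the eigenvalues of $\tilde G_3$ lie in $[1/C,C]$;
- $\|\Pi'D-V^\top\Gamma\|\le b_0$ for every $\Pi'\in\mathcal E$.

Let $C_0$ denote constants that may also depend on $b_0$. Take $(v,x)\in\hat{\mathcal I}$. Since $v\ne0$, we can write $D^{-1}v=c/\rho_0$ with $\|c\|=1$ and $\rho_0>0$. Then $\mathrm{se}(v)\asymp1/\rho_0$ and
$$\|P\Gamma c-\rho_0x^\otimes\|\le b_0.\tag{A.5}$$
By (A.2), $\|(I-P)\Gamma\|\le C_0\sqrt{d_{\max}}$, so $\rho_0\ge\beta/C$ for large $T$. Apply $\otimes_kL_k$ to (A.5), and use (A.2) and Lemma A.3:
$$\|S\Gamma c-\rho_0\otimes_kL_kx_k\|\le C_0.\tag{A.6}$$

It remains to control the lengths of the $L_kx_k$. Contracting (A.5) with $x_l$, $l\ne k$, gives $\|P_kM_k\gamma-\rho_0x_k\|\le b_0$ with $\|\gamma\|\le1$. Applying $L_k$ gives $\|S_kM_k\gamma-\rho_0L_kx_k\|\le C_0$.

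Both $\|P_kM_k\gamma\|^2$ and $\|S_kM_k\gamma\|^2$ lie between $\|M_k\gamma\|^2-b_0^2d_k$ and $\|M_k\gamma\|^2$. The two norms therefore differ by at most $b_0^2d_k/(\rho_0-b_0)=o(1)$. Thus
$$\big|\|L_kx_k\|-1\big|\le C_0/\rho_0 .$$

Put $x_k'=L_kx_k/\|L_kx_k\|$ and $\rho=\rho_0\prod_k\|L_kx_k\|$. By (A.6), $(c,\rho,x')\in\mathcal I(C_0)$. Since $U_k^\top L_k=U_k^\top$, we also have $\|\tau(x)-\tau(x')\|\le C_0/\rho$. This proves (i).

**Part (ii).** We first show that
$$\sum_{t\le T}\|D^{-1}z_t^*-g_t\|^2=O_P(T/\beta^2)=O_P(1/\lambda).\tag{A.7}$$
On blocks 2 and 3 the summand is $\|\eta_t\|^2$. For block 1, let $D_2=\hat Q_2^\top\Gamma$. Lemma A.1 gives $\|D_2^{-1}\|=O_P(1/\beta)$, and Lemma A.2(a) gives $\hat Q_2^\top\hat\Lambda_3D=D_2+O_P(1)$. Hence
$$D^{-1}z_t^*=\big(I+O_P(1/\beta)\big)\big(g_t+D_2^{-1}\hat Q_2^\top\varepsilon_t\big),\qquad t\in\mathcal T_1,$$
with the same matrix factor for all $t$. As $\hat Q_2$ is independent of block 1, (A.7) follows.

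Call $B$ a *candidate* if its columns are $r$ rescaled vectors as in Algorithm 2. Let $\mathsf C$ have the corresponding unit vectors $c$ from part (i) as columns. The columns of $B$ are $Dc/\|\tilde G_3^{-1/2}c\|$, so $|\det(G^{-1/2}B)|\asymp|\det\mathsf C|$. Up to scaling each coordinate, $B^{-1}z_t^*$ equals $\mathsf C^{-1}D^{-1}z_t^*$.

Suppose that $|\det(G^{-1/2}B)|\ge c_0>0$. On the event of part (i), each column of $\mathsf C$ is within $\sqrt2\,\omega(b)$ of a signed coordinate vector. If $\omega(b)$ is small in terms of $c_0$, the determinant bound forces these coordinates to be distinct. Then $\mathsf C^{-1}$ is within $C\omega(b)$ of a signed permutation matrix. By (A.7) and Assumption 4.2, simultaneously for all such candidates,
$$\ell\big((B^{-1}z_t^*)_t,F\big)\le C(c_0)\,\omega(b)+O_P(\lambda^{-1/2}).\tag{A.8}$$
If $\omega(b)$ is not small, (A.8) is trivial.

On the event of Theorem 4.1 there is a candidate with $\mathsf C=I$. So $\hat B$ satisfies the determinant bound with $c_0=1/C$. Applying (i) with $\delta/2$ and enlarging $b$ proves (ii). ∎

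### Proof of Theorem 4.3

**Step 1: the alternative.** Contract the inequality in (3) with $x_l$, $l\ne k$. By (A.3), there is $\psi_k=M_k\gamma_k/\rho$ with $\|\gamma_k\|\le1$ and $\|S_k\psi_k-x_k\|\le b/\rho$. Define
$$\psi_k'=x_k+(I-S_k)\psi_k=\psi_k+(x_k-S_k\psi_k).$$
Then $U_k^\top\psi_k'=U_k^\top x_k$. By (A.1), $\|\psi_k'-x_k\|\le\sqrt{d_k}/\rho$. Writing $x_k=S_k\psi_k+(x_k-S_k\psi_k)$ in the cross term, (A.1) also gives
$$\big|\|\psi_k'\|^2-1\big|\le(3d_k+2b\sqrt{d_k})/\rho^2.\tag{A.9}$$
For large $T$, all $\psi_k$ and $\psi_k'$ have norm at most 2. Telescoping yields
$$\|S(\rho\psi^\otimes-\Gamma c)\|\le Cb,\qquad\rho\|\psi'^\otimes-\psi^\otimes\|\le Cb,\qquad\|\rho\psi'^\otimes-\Gamma c\|\le C(b+\sqrt{d_{\max}}).\tag{A.10}$$

Choose $i$ to maximize $|c_i|$, and let $J$ be the identity matrix with its $i$th column replaced by $c$. Then $\|J\|+\|J^{-1}\|\le C$. Define $\theta'$ by
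$$F_t'=J^{-1}F_t,\qquad\Gamma'=\Gamma J+(\rho\psi'^\otimes-\Gamma c)e_i^\top .$$
Thus $\Gamma'$ is $\Gamma$ with its $i$th column replaced by the rank-one tensor $\rho\psi'^\otimes$, and $a_{ik}'=\psi_k'/\|\psi_k'\|$. By (A.10), $\sigma_r(\Gamma')\ge\beta/C$. So $\theta'\in\mathcal P(\kappa')$ for a constant $\kappa'$, and (A.9) gives the second bound in (5).

Choose $j\ne i$ to maximize $|c_j|$, and let $t=c_j/c_i\in[-1,1]$. Then $\mathbf f_j'=\mathbf f_j-t\mathbf f_i$. The sine of the angle between $e_j-te_i$ and any coordinate axis is at least $|t|/\sqrt2$, and $|t|\ge\sin\angle(c,e_i)/\sqrt r$. The matrix $(\mathbf f_1,\dots,\mathbf f_r)$ has bounded condition number. This gives the third bound in (5).

**Step 2: coefficients of the means.** Let $\mathbf g_j=\mathbf f_j/\sqrt T$, so that $\|\mathbf g_j\|\le C$. The mean tensors of the whole sample under $\theta$ and $\theta'$ are
$$\mathcal X=\sum_j\Gamma e_j\otimes\mathbf g_j,\qquad\mathcal X'=\mathcal X+(\rho\psi'^\otimes-\Gamma c)\otimes\mathbf g_i/c_i .$$
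Define $\mathcal X^*$ like $\mathcal X'$, with $\psi$ in place of $\psi'$. By (A.10), $\|\mathcal X'-\mathcal X^*\|\le Cb$.

Let $\mathcal B_k$ consist of the columns of $U_k$ and the vectors $p_{kj}$. Call $p_{kj}$ *weak* if $\sigma_{kj}<\sqrt{d_k}$. The span of $\mathcal B_k$ contains the columns of $M_k$. We can therefore expand
$$\mathcal X=\sum_pp^\otimes\otimes X_p,\qquad\mathcal X^*=\sum_pp^\otimes\otimes X_p^*,$$
over $p\in\prod_k\mathcal B_k$, with $X_p,X_p^*\in\mathbb R^T$. Each $p^\otimes$ is an eigenvector of $S$. Denote its eigenvalue by $s(p)$. By (A.10),
$$s(p)\,\|X_p-X_p^*\|\le Cb.\tag{A.11}$$

Both $\mathcal X$ and $\mathcal X^*$ are sums of at most $2r+1$ terms $\varrho\,n_1\otimes\cdots\otimes n_K\otimes\mathbf h$. In each term, $\varrho\ge\beta/C$, $\|n_k\|\le2$, $\|\mathbf h\|\le C$, and each $\varrho n_k$ equals $M_k\gamma$ for some $\|\gamma\|\le1$. The last property gives $\varrho|p_{kj}^\top n_k|\le\sigma_{kj}$. Hence
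$$\|X_p\|+\|X_p^*\|\le\begin{cases}C\sigma_{kj}&\text{if }p_k=p_{kj},\\[2pt] C\sqrt d/\beta&\text{if }p\text{ has at least two weak entries.}\end{cases}\tag{A.12}$$

**Step 3: changing one coefficient at a time.** To any mean tensor, associate the law obtained by applying the random rotations $O_k$ and adding standard Gaussian noise. Pass from $\mathcal X$ to $\mathcal X^*$ by replacing the coefficients one at a time, and then pass to $\mathcal X'$. This takes at most $(q+r)^K+1$ steps. We claim that each step has KL divergence at most $Cb^2$ for large $T$.

By convexity, the divergence is at most half the squared change in the mean. This settles the last step. It also settles every $p$ with no weak entry, by (A.11), and every $p$ with at least two weak entries, by (A.12) and (4).

Suppose that $p$ has exactly one weak entry, $p_{kj}$. By (A.11), its coefficient changes by at most $Cb\sqrt{d_k}/\sigma_{kj}$. Condition on $O_l$ for $l\ne k$, and on the images under $O_k$ of the other elements of $\mathcal B_k$. This can only increase the average divergence. The vector $O_kp_{kj}$ is then uniform on the unit sphere of the orthogonal complement of those images, which has dimension
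$$n=d_k-|\mathcal B_k|+1\ge d_k/(q+r).$$

Split mode $k$ of the data between the span of those images and its complement. The two parts are conditionally independent, and the first has the same law before and after the step. The second has the form in Lemma B.1. By (A.12), both mean vectors there have norm at most $C\sigma_{kj}$. The divergence is therefore at most
$$\frac{15}{n}\,(C\sigma_{kj})^2\Big(\frac{Cb\sqrt{d_k}}{\sigma_{kj}}\Big)^2\le C'b^2 .$$
This proves the claim, and Lemma B.2 gives the first bound in (5).

**Step 4: consequences.** Rotations preserve $\tau_i'$, so $\bar P_{\theta'}(\tau_i'\in\tilde{\mathcal C})\ge1-\alpha$. Part (i) follows from (5).

For (ii), choose an element of $\mathcal I(b)$ that attains at least $\omega(b)/2$. No estimate can be at distance less than $\ell(F,F')/2$ from both $F$ and $F'$. The two error probabilities therefore sum to at least $1-\epsilon(b)$. ∎

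### Proof of Theorem 4.4

Suppose that $\omega(b)\not\to0$ for some $b$. Along a subsequence, Theorem 4.3 gives alternatives with $\ell(F,F')$ bounded below and total variation distance at most $\epsilon(b)<1$. So the sequence is not asymptotically identified.

Conversely, suppose that $\omega(b)\to0$ for every $b$. Let $\theta'\in\mathcal P(\kappa')$ satisfy $\ell(F,F')\ge\delta$, and fix $\alpha$. Consider the event that some candidate $B$ satisfies
$$|\det(G^{-1/2}B)|\ge c_0\quad\text{and}\quad\ell\big((B^{-1}z_t^*)_t,F'\big)\le\delta/2 .$$
If $c_0$ is small in terms of $\kappa'$, Theorem 4.1 and (A.7) show that this event has probability at least $1-\alpha-o(1)$ under every rotation of $\theta'$. By (A.8) and the triangle inequality, it has probability $o(1)$ under every rotation of $\theta$. These bounds are uniform, so $\mathrm{TV}(\bar P_\theta,\bar P_{\theta'})\ge1-\alpha-o(1)$. Since $\alpha$ is arbitrary, the result follows. ∎

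### Proof of Theorem 4.5

Write $\tilde a_{ik}=S_ka_{ik}=a_{ik}+o(1)$ and $\tilde a_i=\otimes_k\tilde a_{ik}$. Put $\varphi_{ij}^*=\max_{k\ne l}\tilde\varphi_{ijk}\tilde\varphi_{ijl}$.

Consider a nonzero tensor $Z=t_i\tilde a_i+t_j\tilde a_j$. Its mode-$k$ unfolding has at most two nonzero singular values, $\varsigma_{k1}\ge\varsigma_{k2}$, and $\varsigma_{k1}\asymp\|Z\|$. Cosines multiply under tensor products, so the area formula gives
$$\varsigma_{k1}\varsigma_{k2}\asymp|t_it_j|\,\tilde\varphi_{ijk}\max_{l\ne k}\tilde\varphi_{ijl}.$$
The distance from $Z$ to the rank-one tensors is at least $\max_k\varsigma_{k2}$. Projecting each mode onto its leading singular vector shows that it is at most $\sum_k\varsigma_{k2}$. Hence
$$\mathrm{dist}(Z,\text{rank one})\asymp|t_it_j|\,\varphi_{ij}^*/\|Z\|.\tag{A.13}$$

(i) Take a pair attaining $\mu$, with $w_j\le w_i$. Let $c\propto e_i\pm te_j$ with $0\le t\le1$, choosing the sign so that the two terms of $S\Gamma c$ have nonnegative inner product. By (A.13), $S\Gamma c$ is within $Ct\mu$ of rank one. Take $t=\min\{1,b/(C\mu)\}$.

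(ii) Let $(c,\rho,x)\in\mathcal I(b)$ and $t_i=\sqrt Tw_ic_i$. It suffices to show that
$$\min(|t_i|,|t_j|)\,\varphi_{ij}^*\le Cb\qquad\text{for all }i\ne j,\tag{A.14}$$
since then all but the largest coordinate of $c$ are at most $Cb/\mu$ in absolute value. For $r=2$, (A.14) follows from (A.13) and $\|Z\|\le|t_1|+|t_2|$.

Otherwise, suppose without loss of generality that $\sigma_r(A_1)\ge1/\kappa$. For large $T$, $S_1A_1$ has a left inverse of norm at most $2\kappa$. Apply it to mode 1 of the inequality in (3). This shows that each $t_i\otimes_{k\ge2}\tilde a_{ik}$ is within $2\kappa b$ of the line spanned by $\otimes_{k\ge2}x_k$. The triangle inequality for sines gives
$$\min(|t_i|,|t_j|)\,\sin\angle\big(\otimes_{k\ge2}\tilde a_{ik},\ \otimes_{k\ge2}\tilde a_{jk}\big)\le Cb .$$
The sine is at least $\max_{k\ge2}\tilde\varphi_{ijk}\ge\varphi_{ij}^*$, which proves (A.14).

(iii) The case $\varphi_k=0$ is immediate. Otherwise, $\sigma_{k1}\asymp\sqrt T\max(w_1,w_2)$ and $\sigma_{k1}\sigma_{k2}=Tw_1w_2\varphi_k$. Hence $s_{k1}=1$ and $\sigma_{k2}\asymp\sqrt Tw\varphi_k$. The map $S_k$ multiplies areas in the span of $A_k$ by $s_{k2}$, so $\tilde\varphi_{12k}\asymp s_{k2}\varphi_k$. ∎

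## Appendix B: Technical Lemmas

The first lemma uses the random-sign argument familiar from minimax testing (Ingster and Suslina, 2003).

**Lemma B.1.** *Let $\xi$ be uniform on the unit sphere of $\mathbb R^n$, and let $N$ be an independent $n\times n'$ standard Gaussian matrix. For $h\in\mathbb R^{n'}$, let $Q_h$ be the law of $\xi h^\top+N$. Then*
$$\mathrm{KL}(Q_h\,\|\,Q_{h'})\le\frac{15}{n}\max(\|h\|,\|h'\|)^2\,\|h-h'\|^2 .$$

*Proof.* Let $\mathsf m_h=\frac12N(h,I)+\frac12N(-h,I)$ and $\varrho=\max(\|h\|,\|h'\|)$. We claim that
$$\mathrm{KL}(\mathsf m_h\,\|\,\mathsf m_{h'})\le5\varrho^2\|h-h'\|^2.\tag{B.1}$$
For $\varrho\ge1$ this follows from convexity. For $\varrho<1$, let $\mathcal L_h(z)=e^{-\|h\|^2/2}\cosh(h^\top z)$ be the density of $\mathsf m_h$ with respect to $N(0,I)$. Then $\mathcal L_{h'}\ge e^{-1/2}$, and $\mathbb E\,\mathcal L_h\mathcal L_{h'}=\cosh(h^\top h')$ under $N(0,I)$. Bounding KL by the chi-squared divergence,
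$$\mathrm{KL}(\mathsf m_h\|\mathsf m_{h'})\le e^{1/2}\sum_{j\ge1}\frac{\|h^{\otimes2j}-h'^{\otimes2j}\|^2}{(2j)!}\le e^{1/2}\varrho^2\|h-h'\|^2\sum_{j\ge1}\frac{(2j)^2}{(2j)!}.$$
The last sum equals $e$, and $e^{3/2}<5$. This proves (B.1).

Given $|\xi_1|,\dots,|\xi_n|$, the rows of $\xi h^\top+N$ are independent with laws $\mathsf m_{|\xi_j|h}$. By convexity and (B.1),
$$\mathrm{KL}(Q_h\|Q_{h'})\le5\varrho^2\|h-h'\|^2\,\mathbb E\sum_j\xi_j^4 .$$
Finally, $\mathbb E\sum_j\xi_j^4=3/(n+2)$. ∎

**Lemma B.2.** *Suppose that $\mathrm{KL}(Q_{j-1}\|Q_j)\le\varkappa$ for $j=1,\dots,n$. Then*
$$\mathrm{TV}(Q_0,Q_n)\le\min\big\{n\sqrt{\varkappa/2},\ 1-\delta\big\},$$
*where $\delta>0$ depends only on $(\varkappa,n)$.*

*Proof.* The first bound follows from Pinsker's inequality and the triangle inequality. For the second, data processing gives, for every event $E$,
$$Q_{j-1}(E)\log\frac1{Q_j(E)}\le\varkappa+\log2 .$$
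Iterating, $Q_0(E)\ge1/2$ implies $Q_n(E)\ge\delta$ for some $\delta\in(0,1/2]$ that depends only on $(\varkappa,n)$. Hence $Q_0(E)-Q_n(E)\le1-\delta$ for every $E$. ∎
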